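# Outer Approximation with a Nearly Optimal Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outer approximation solves a smooth convex Mixed Integer NonLinear Program (MINLP) by alternating between NLP subproblems and linear master programs. Fletcher and Leyffer (1994) proved finite termination under a constraint qualification, with one subproblem for every integer assignment in the worst case.

A quantitative form of their theorem is obtained when the assignments are the integer points of a polytope in $\mathbb R^p$, with at most $N$ of them on any line. It is shown that each new assignment can be selected from the feasible set of the usual master program so that $O(2^p(\log N+\log^2 2p))$ subproblems suffice. The best previous bound, which comes from centerpoints, is $O(p\,2^p\log N)$. Every deterministic selection rule needs more than $2^{p-1}\log N$ subproblems in the worst case, so the new bound is optimal up to a constant when $\log N\ge\log^2 2p$.

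The same upper bound holds for the oracle complexity of nonsmooth convex integer minimization. Only subproblems and oracle calls are counted. The selection rule is finite, but is not claimed to be efficient.

**Key words:** Mixed integer nonlinear programming, outer approximation, information complexity, centerpoints, Doignon's theorem.

## 1 Introduction

In many design problems a choice of the integer variables can be assessed only by solving a large nonlinear program in the remaining variables. It is then natural to ask how many such programs must be solved before an optimal choice is found and verified. This paper studies the question for the problem

$$
\mathrm P\left\{\begin{array}{ll}\min\limits_{x,y}& f(x,y)\\ \text{subject to}& g(x,y)\le0\\ &x\in X,\ y\in Y\end{array}\right.
$$

under the following assumptions.

**A1** $X\subset\mathbb R^n$ is a nonempty polytope, and $f$ and the components of $g$ are convex on $\mathbb R^n\times\mathbb R^p$.

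**A2** $f$ and $g$ are continuously differentiable.

**A3** Whenever the subproblem NLP($y$) obtained by fixing $y\in Y$ is feasible, a constraint qualification holds at its solution, so that Kuhn–Tucker multipliers exist.

**A4** $Y\neq\emptyset$ is the set of integer points of a polytope in $\mathbb R^p$, and no line contains more than $N$ points of $Y$, where $N\ge2$ is an integer.

Assumptions **A1** to **A3** are those of Fletcher and Leyffer [10]. Assumption **A4** takes the place of their requirement that $Y$ be finite. It holds if each integer variable ranges over at most $N$ consecutive values, with or without further linear constraints. It does not cover arbitrary discrete sets.

Outer approximation is due to Duran and Grossmann [9]. The main theorem of [10], Theorem 2 there, shows that it solves P without repeating an assignment. This gives the bound $|Y|$, which can be $N^p$. Hijazi, Bonami and Ouorou [13] give a zero–one example needing $2^p$ iterations. Later work regularizes the choice of assignment [14], treats nonsmooth functions [20] and weakens the constraint qualification [18], with finite termination as the conclusion.

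Better bounds come from the theory of information complexity. The centerpoint method of Oertel [16] and Basu and Oertel [6] removes a fraction $2^{-p}$ of the remaining assignments at each step, and so takes $O(p\,2^p\log N)$ steps. The known lower bound is $\Omega(2^p\log N)$; see Basu [4]. A gap linear in the dimension also appears in the mixed integer oracle bounds of [5].

The main result of this paper, Theorem 3, replaces the factor $p$ by an additive polylogarithmic term. Under **A1** to **A4**, outer approximation with a suitable deterministic selection rule solves P in

$$
O\big(2^p(\log N+\log^2 2p)\big)
$$

iterations. The cuts and the stopping test are those of [10]. Only the choice among the feasible points of the master program is changed, a freedom which is pointed out there. The bound is optimal up to a constant when $\log N\ge\log^22p$. For smaller $N$ a factor $O(\log^2(2p)/\log N)$ remains between the upper and lower bounds. The work of selecting the assignments is very large and is not counted.

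The paper is organized as follows. Section 2 proves a variant of Doignon's theorem, which removes the effect of large ranges. Section 3 shows that a large set of assignments with no deep point contains many sums of a special form. Section 4 gives a selection rule that destroys these sums, proves the main theorem and provides a worst case example. Section 5 treats nonsmooth problems.

Logarithms are to base 2 and all implied constants are absolute. A *flat* is an affine subspace, and halfspaces are closed. A finite set $S\subset\mathbb Z^p$ is *lattice convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^p$. The *depth* of $y$ in $S$ is the least value of $|H\cap S|$ over halfspaces $H\ni y$. A *parity class* is a residue class of $\mathbb Z^p$ modulo 2. Other auxiliary symbols are local to each section.

## 2 Covering integer points by halfspaces

A flat of dimension $d$ meets at most $k^d$ residue classes of $\mathbb Z^p$ modulo $k$, with equality if it is spanned by integer points. Distinct points of $Y$ are incongruent modulo $N$, since otherwise the segment between them would contain at least $N+1$ integer points. Hence

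$$
|Y\cap\Phi|\le N^{\dim\Phi}\quad\text{for every flat }\Phi. \tag{1}
$$

Doignon's theorem [8] states that a finite family of convex sets in $\mathbb R^d$ with no common integer point has a subfamily of at most $2^d$ sets with no common integer point. The following consequences are well known [6].

**Lemma 1** *Let $S\subset\mathbb Z^p$ be nonempty and lattice convex, with affine hull of dimension $d$.*

*(a) Every cover of $S$ by halfspaces has a subcover with at most $2^d$ members.*

*(b) For any nonnegative weights $\omega$ on $S$ there is a point $y\in S$, called a centerpoint, such that $\omega(H\cap S)\ge2^{-p}\omega(S)$ for every halfspace $H\ni y$.*

**Proof:**
For (a), apply Doignon's theorem to the sets $\operatorname{conv}(S)\setminus H$ in the affine hull of $S$. If (b) failed, then by (a) at most $2^p$ halfspaces, each of weight less than $2^{-p}\omega(S)$, would cover $S$. □

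The next theorem shows that far fewer halfspaces are needed if it is enough to destroy all dilated lattice simplices of a given dimension. It is a discrete counterpart of the Helly number $(j+1)2^{p-j}$ of $\mathbb Z^{p-j}\times\mathbb R^j$ [2], in which the $j$ directions may vary from place to place. The proof relaxes inequalities in the manner of Bell [7] and Scarf [17]. The main difficulty is to keep the dilation factor polynomial in $p$.

**Theorem 1** *For each $p$ there is an integer $q\ge2p$, with $\log q=O(\log2p)$, which has the following property. Let a lattice convex set $S\subset\mathbb Z^p$ be covered by finitely many halfspaces, and let $j\ge1$ be an integer. Then at most $17j^22^{p-j}$ of the halfspaces can be selected so that no $j+1$ points of $S$ which they leave uncovered are both affinely independent and congruent modulo $q$.*

Two transference results are needed. Let $K$ be a convex body symmetric about the origin, let $h_K$ be its support function, and put $\tau=7p^3$.

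**T1** If $\lambda_l$ and $\mu_l$ are the successive minima of $\mathbb Z^p$ for the norm with unit ball $K$ and for the norm $h_K$ respectively, then $\lambda_l\mu_{p+1-l}\le\tau$.

**T2** If $\operatorname{dist}(\xi^Tz,\mathbb Z)\le\alpha h_K(\xi)$ for all $\xi\in\mathbb Z^p$, then $z+\tau\alpha K$ contains an integer point.

For ellipsoids these hold with the constants $p$ (Banaszczyk [3]) and $6p^2+1$ (Håstad [12]). By John's theorem the general case costs a further factor of at most $\sqrt p$.

**Proof:**
It may be assumed that $S\ne\emptyset$ and $j\le p$.

*Step 1: Notation.* Let the halfspaces be $H_i$, $i\in I$. Choose inequalities $a_i^Tz\le b_i^0$, $i\in I\cup I_0$, as follows. Those indexed by $I_0$ define a polytope $Q$ with $Q\cap\mathbb Z^p=S$. For $i\in I$, a point of $S$ satisfies inequality $i$ exactly when it lies outside $H_i$. Both requirements can be met with room to spare, so after a small perturbation no $a_i$ is orthogonal to a nonzero integer vector.

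Only right hand sides $b\ge b^0$ which agree with $b^0$ on $I_0$ are considered. Let $P(b)\subset Q$ be the corresponding polytope. Note that $P(b^0)$ has no integer point. For $z\in P(b)$ define the slacks $s_i=b_i-a_i^Tz$ and the set

$$
K(z,b)=\{v:\ |a_i^Tv|\le s_i\ \ \forall i\in I\cup I_0\}.
$$

Thus $z+K(z,b)\subset P(b)$ is the Macbeath region at $z$. Put

$$
e=j+\lceil3\log2p\rceil,\qquad W=2^{10}p^5\tau^3,\qquad V=16p\tau W,\qquad q=(p+2)3^{e-j}V,
$$

so that $q$ depends only on $p$ and has the stated size. Put $\gamma=(W/(pV))^2$, and note that $p\tau/W=\gamma/4$.

The function $\psi(s)=1-(\max\{0,1-s/V\})^2$ is concave and nondecreasing on $\mathbb R$. It satisfies $\psi(0)=0$ and $\psi(s)\le2s/V$, and it equals 1 for $s\ge V$. Define

$$
\sigma(z,b)=\inf\Big\{\sum_{l=1}^p\psi\big(h_{K(z,b)}(\xi_l)\big):\ \xi_1,\dots,\xi_p\in\mathbb Z^p\text{ linearly independent}\Big\}.
$$

This is a smoothed count of the lattice directions in which $K(z,b)$ is wide. If all slacks are positive, the infimum is attained by vectors realizing the successive minima of $h_{K(z,b)}$.

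*Step 2: Witnesses.* Let $\mathcal F$ consist of the flats $\Phi=y+E$ meeting $Q$, where $y\in\mathbb Z^p$ and $E$ is a subspace of dimension $d\ge j$ spanned by integer vectors in $Q-Q$. This family is finite. Call $\Phi$ *low* if $d<e$ and *high* otherwise. Writing $K=K(z,b)$, define for a low flat

$$
w_\Phi(z,b)=\inf_{\xi\in\mathbb Z^p\setminus E^\perp}h_{K\cap E}(\xi),\qquad W_d=3^{e-d}V,
$$

and for a high flat

$$
w_\Phi(z,b)=\inf_{\xi\in\mathbb Z^p\setminus E^\perp}h_K(\xi),\qquad W_d=\Big(2-\frac dp\Big)W,\qquad \sigma_d=e-\frac12-\frac{(d-e)\gamma}{2p}.
$$

A *witness* for $\Phi$ at $b$ is a point $z\in\Phi\cap P(b)$ with $w_\Phi>W_d$ and, if $\Phi$ is high, with $\sigma>\sigma_d$. A *weak witness* satisfies the same conditions with $\ge$ in place of $>$. Three properties are used.

(i) The functions $w_\Phi$ and $\sigma$ are concave in $(z,b)$ and nondecreasing in $b$. Indeed, the set $K$ at the average of two arguments contains the average of the two sets, and likewise for $K\cap E$. Moreover, if each slack is multiplied by at least $\theta\in(0,1]$, then so are $w_\Phi$ and $\sigma$.

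(ii) Let $U$ be $E$ or $\mathbb R^p$. By linear programming duality, $h_{K\cap U}(\xi)$ is the minimum of $\sum_i|\pi_i|s_i$ over the basic solutions $\pi$ of $\sum_i\pi_ia_i-\xi\in U^\perp$. These are finite in number, do not depend on the slacks, and have at most $\dim U$ nonzero components.

(iii) All slacks at a weak witness are positive. For if $s_i=0$ then $K\subset a_i^\perp$. By Dirichlet's theorem there are nonzero integer vectors arbitrarily close to the line $\mathbb Ra_i$. Those which are close enough lie outside $E^\perp$, because $a_i\notin E^\perp$. Hence $w_\Phi=0$, which is impossible.

There is no witness at $b^0$. For a witness $z$, the number $\xi^Tz$ is an integer when $\xi\in\mathbb Z^p\cap E^\perp$, and $h_K(\xi)\ge W$ for all other integer $\xi$. So **T2** would give an integer point in $z+(\tau/W)K\subset P(b^0)$.

*Step 3: Flats that are not parallel.* The following claim is proved next.

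> Let $\Phi,\Phi'\in\mathcal F$ have the same dimension $d$ and different directions $E,E'$, and let them meet a common parity class. If both have weak witnesses at $b$, then some flat in $\mathcal F$ has a witness at $b$.

Let $z,z'$ be the weak witnesses and let $z''$ be their midpoint. Denote the sets $K$ at these points by $K,K',K''$, and their support functions by $h,h',h''$. The flat $\Phi''=\frac12(\Phi+\Phi')$ contains $z''$ and an integer point. It therefore belongs to $\mathcal F$, with direction $E''=E+E'$ and dimension $d''>d$. An integer vector $\xi\notin E''^\perp$ lies outside $E^\perp$ or outside $E'^\perp$, so

$$
h''(\xi)\ge W_d/2\qquad\forall\,\xi\in\mathbb Z^p\setminus E''^\perp. \tag{2}
$$

Suppose first that $d<e$. Then (2) also holds for the support function of $K''\cap E''$. If $d''<e$, then $W_d/2>W_{d''}$ and $z''$ is a witness for $\Phi''$. If $d''\ge e$, then $W_d/2>V>W_{d''}$. Moreover any $p$ independent vectors include at least $d''$ outside $E''^\perp$, so $\sigma(z'',b)\ge e$. Again $z''$ is a witness.

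Now let $d\ge e$. By concavity $\sigma(z'',b)\ge\sigma_d>\sigma_{d''}$. So $z''$ is a witness unless some integer vector $\xi\notin E''^\perp$ has

$$
h''(\xi)\le W_{d''}\le W_d-W/p. \tag{3}
$$

In that case let $\xi_1,\dots,\xi_p$ realize the successive minima of $h''$. Since $\xi$ is in the span of those $\xi_l$ with $h''(\xi_l)\le h''(\xi)$, some $\xi_l$ also satisfies (3) and lies outside $E''^\perp$. By symmetry assume that $\xi_l\notin E^\perp$.

The numbers $s=h(\xi_l)$ and $s'=h'(\xi_l)$ satisfy $s\ge W_d$ and $(s+s')/2\le W_d-W/p$. Hence $s-s'\ge2W/p$, and both lie in $[0,4W]\subset[0,V]$. Therefore

$$
\psi\Big(\frac{s+s'}2\Big)-\frac{\psi(s)+\psi(s')}2=\frac{(s-s')^2}{4V^2}\ge\gamma.
$$

Using concavity for the other $p-1$ terms gives $\sigma(z'',b)\ge\sigma_d+\gamma\ge\sigma_e+\gamma/2$.

This gain pays for rounding $z''$ to an integer point. By (2), $\operatorname{dist}(\xi^Tz'',\mathbb Z)\le h''(\xi)/W$ for every integer $\xi$. So **T2** gives an integer point $y\in z''+(\tau/W)K''$. Its slacks are at least $1-\tau/W$ times those of $z''$. By (i) and the bound $\sigma\le p$,

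$$
\sigma(y,b)\ge\sigma_e+\gamma/2-p\tau/W>\sigma_e=e-\tfrac12.
$$

It follows that the minimum $\mu_{p+1-e}$ of $h_{K(y,b)}$ exceeds $V/(4p)$, since otherwise $\sigma(y,b)\le\frac12+(e-1)$. By **T1** there are $e$ independent integer vectors $v$ with $4Wv\in K(y,b)$. They lie in $Q-Q$, so the flat $\Psi$ through $y$ which they span belongs to $\mathcal F$. Since $w_\Psi(y,b)\ge4W>W_e$, the point $y$ is a witness for $\Psi$. This proves the claim.

*Step 4: Relaxing the inequalities.* For $i\in I$ choose $\bar b_i\ge b_i^0$ so that $a_i^Ty\le\bar b_i$ on $S$. By (i) and (iii), the existence of a witness is an open condition on $b$. Hence the vectors $b$ with $b_i^0\le b_i\le\bar b_i$ at which no flat has a witness form a nonempty compact set. Fix $b$ in this set with $\sum_ib_i$ maximal.

With $u_i$ denoting a unit vector, define

$$
I(\Phi)=\{i\in I:\ \Phi\text{ has a witness at }b+\eta u_i\text{ for every }\eta>0\}.
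$$

As $b$ is maximal and $\mathcal F$ is finite, each $i$ with $b_i<\bar b_i$ belongs to some $I(\Phi)$. If $I(\Phi)\neq\emptyset$, then a limit point of witnesses as $\eta\to0$ is a weak witness at $b$, by (ii).

Let $\Phi$ have dimension $d$, and put $k=d$ if $\Phi$ is low and $k=p^2$ if it is high. Then

$$
|I(\Phi)|\le(d+1)k. \tag{4}
$$

To see this, suppose otherwise, and choose a witness $z_i$ at $b+u_i$ for each $i\in I(\Phi)$. These points satisfy their strict inequalities with a common positive margin. By (ii), being a witness with this margin is a system of concave inequalities in $z$, each involving at most $k$ components of the right hand side. At $b$, each inequality is therefore satisfied by all but at most $k$ of the $z_i$.

Consider the convex hulls of the subfamilies obtained by omitting $k$ of the $z_i$. Any $d+1$ of these hulls have some $z_i$ in common. By Helly's theorem in $\Phi$ they all have a common point. This point satisfies every inequality and is a witness at $b$. The contradiction proves (4).

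*Step 5: Counting.* Choose one flat for each nonempty set $I(\Phi)$ that is maximal under inclusion. Suppose that two chosen flats $\Phi,\Phi'$ of the same dimension meet a common parity class. By Step 3 they are parallel, so $\Phi''=\frac12(\Phi+\Phi')\in\mathcal F$ has the same direction.

By (i), the midpoint of a witness for $\Phi$ at $b+2\eta u_i$ and a weak witness for $\Phi'$ at $b$ is a witness for $\Phi''$ at $b+\eta u_i$. By symmetry $I(\Phi'')\supset I(\Phi)\cup I(\Phi')$, which contradicts the choice of the flats.

A flat of dimension $d$ in $\mathcal F$ meets $2^d$ parity classes, so at most $2^{p-d}$ such flats are chosen. By (4), the number of $i\in I$ with $b_i<\bar b_i$ is at most

$$
\sum_{d\ge j}d(d+1)2^{p-d}+\sum_{d=e}^p(d+1)p^22^{p-d}\le(2j^2+6j+8)2^{p-j}+4p^32^{p-e}\le17j^22^{p-j}.
$$

Select the corresponding halfspaces. Every point of $S$ which they leave uncovered lies in $P(b)$.

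Suppose that $y_0,\dots,y_j$ are uncovered, affinely independent and congruent modulo $q$. Their affine hull $\Phi$ is a low flat in $\mathcal F$. At their barycenter $z$, the set $K(z,b)$ contains the vectors $(y_l-y_0)/(j+1)$. Hence $w_\Phi(z,b)\ge q/(j+1)>W_j$, and $z$ is a witness at $b$. This contradiction completes the proof. □

## 3 Sets without deep points

A lattice convex set of $2^pL$ points has a point of depth at least $L$, by Lemma 1. This section shows that if $L$ is large and no point is much deeper, then the set contains a good part of a widely spread sum of three independent random points.

The *collision probability* of a random point $Z$ with distribution $\phi$ is $\operatorname{cp}(Z)=\|\phi\|_2^2$. The *energy* of a finite set $G\subset\mathbb Z^p$ is $\mathcal E(G)=\|1_G*1_G\|_2^2$, which is at most $|G|^3$. Fourier transforms are taken on the torus $(\mathbb R/\mathbb Z)^p$. Two results from additive combinatorics are used, in which $M\ge2$.

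**E1** (Balog–Szemerédi–Gowers; see [19, Section 2.5].) If $\mathcal E(G)\ge|G|^3/M$, then some $G'\subset G$ has $|G'|\ge M^{-O(1)}|G|$ and $|G'+G'|\le M^{O(1)}|G'|$.

**E2** (Gowers, Green, Manners and Tao [11, Theorem 1.3].) If $|G+G|\le M|G|$, then some flat of dimension $O(\log M)$ contains at least $M^{-O(1)}|G|$ points of $G$.

The following lemma combines them with the pigeonhole argument familiar from the asymmetric form of **E1** [19, Section 2.6].

**Lemma 2** *There is a constant $c_0\ge1$ with the following property. Let $A\subset\mathbb Z^p$ be finite and nonempty, let $K\ge1$, and let $\ell\ge1$ be an integer. Suppose that the sum of $2^\ell$ independent uniform points of $A$ has collision probability at least $1/(K|A|)$. Put $D=c_0(1+\ell^{-1}\log K)$. Then some flat of dimension at most $D$ contains at least $2^{-D}|A|$ points of $A$.*

**Proof:**
Put $M=64K^{1/\ell}$. A single point has collision probability $1/|A|$. So for some $i<\ell$ the distribution $\phi$ of the sum of $2^i$ points satisfies

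$$
\|\phi*\phi\|_2^2\ge64\rho/M,\qquad\text{where }\rho=\|\phi\|_2^2.
$$

Write $\phi=\phi_0+\phi_1+\phi_2$, where $\phi_1$ is the part on which $\phi>M\rho$ and $\phi_2$ is the part on which $\phi<\rho/M$. Then $\|\phi_1\|_1\le1/M$ and $\|\phi_2\|_2^2\le\rho/M$. By Young's inequality,

$$
\|\phi*\phi-\phi_0*\phi_0\|_2=\|(\phi_1+\phi_2)*(\phi+\phi_0)\|_2\le4\sqrt{\rho/M},
$$

so that $\|\phi_0*\phi_0\|_2^2\ge\rho/M$.

The support $G$ of $\phi_0$ has $|G|\le M/\rho$ and $\mathcal E(G)\ge M^{-5}\rho^{-3}$. Hence $\mathcal E(G)\ge M^{-8}|G|^3$ and $|G|\ge M^{-2}/\rho$. By **E1** and **E2**, some flat of dimension $O(\log M)$ has probability at least $M^{-O(1)}$ under $\phi$. Conditioning on all the summands but one shows that a translate of this flat contains at least the same fraction of $A$. □

In the rest of the paper $q$ is the integer of Theorem 1.

**Theorem 2** *There are constants $c_1\ge1$ and $0<\epsilon\le1$ with the following property. Let **A4** hold and let $S\subset Y$ be lattice convex with $|S|=2^pL$. Let $\ell$ be an integer with $1\le\ell\le\log q$, and put $C=4^\ell$. Suppose that*

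$$
\log L\ge c_12^\ell(\log N+\log q) \tag{5}
$$

*and that no point of $S$ has depth greater than $CL$. Then there are independent random points $Z_1,Z_2,Z_3$ of $S$ such that*

$$
\Pr(Z_1+Z_2-Z_3\in S)\ge2^{-14}C^{-4},
$$

*and each of $Z_1+Z_2$, $Z_1-Z_3$ and $Z_2-Z_3$ has collision probability at most $L^{-1-\epsilon\ell/\log q}$.*

**Proof:**
Define

$$
\log K=\frac{\ell\log L}{40c_0\log q},\qquad K_1=K^{1/(4c_0)},\qquad\epsilon=\frac1{640c_0^2}.
$$

Then $K_1\le K\le L$ and $K_1^{1/4}=L^{\epsilon\ell/\log q}$. If $c_1$ is large enough, (5) implies that

$$
K_1^{1/4}\ge2^{40\ell2^\ell}\qquad\text{and}\qquad N^{20\ell}\le L^{1/2}. \tag{6}
$$

*Step 1: Decomposition of $S$.* By Lemma 1(a), $S$ is covered by at most $2^p$ sets $T_i=H_i\cap S$, where $H_i$ is a halfspace and $|T_i|\le CL$. The same lemma shows that

$$
|S\cap\Phi|\le2^{\dim\Phi}CL\quad\text{for every flat }\Phi. \tag{7}
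$$

Two points of $S$ in one parity class have their midpoint in $S$. Any $T_i$ containing this midpoint contains at least one of the two points.

Apply Theorem 1 with $j=20\ell$. The selected sets $T_i$ contain at most $17j^22^{-j}C|S|\le|S|/8$ points. By (1) and (6), the set $S'$ of remaining points has at most $L^{1/2}$ points in each residue class modulo $q$. Therefore

$$
|S'\cap\Phi|\le q^{\dim\Phi}L^{1/2}\quad\text{for every flat }\Phi. \tag{8}
$$

Call a set a *piece* if it has exactly $\lceil L/K\rceil$ points, lies in one parity class, and lies in a flat of dimension at most $\log K$. Take a maximal family of disjoint pieces in $S'$.

*Step 2: The pieces cover at most half of $S$.* Suppose otherwise. Within each parity class, group the pieces into blocks having a common size $\nu\in[L/8,L/4]$. Fewer than $L/4$ points of the pieces are left over in each class, so the blocks cover at least $|S|/4$ points. Since $\sum_i|T_i|\le C|S|$, some block $\Gamma$ satisfies

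$$
\sum_i|A_i|\le4C\nu,\qquad\text{where }A_i=\Gamma\cap T_i. \tag{9}
$$

The block $\Gamma$ consists of at most $K$ pieces. The midpoints between two pieces lie in $S$ and in a flat of dimension at most $2\log K$. So (7) gives $|\Gamma+\Gamma|\le K^4CL$.

At least half of the ordered pairs in $\Gamma$ therefore have a sum with at least $r=\nu^2/(2K^4CL)$ ordered representations. If $T_i$ contains the midpoint of such a pair, then $A_i$ meets every representation. In that case, by (6),

$$
|A_i|\ge r/2\ge L/K^5. \tag{10}
$$

Thus there are at least $\nu^2/4$ triples $(i,u,v)$ such that (10) holds, $u\in A_i$, $v\in\Gamma$ and $\frac12(u+v)\in T_i$. By (9), some $i$ satisfying (10) occurs in at least $|A_i|\nu/(16C)$ triples.

Let $A=A_i$, and let $\phi$ be the uniform distribution on $A$. The function $1_\Gamma*\phi$ has total at least $\nu/(16C)$ on the set $\{2z:z\in T_i\}$, which has at most $8C\nu$ points. By the Cauchy–Schwarz inequality and Parseval's identity,

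$$
\int|\hat\phi|^2\,\frac{|\hat1_\Gamma|^2}{\nu}=\frac{\|1_\Gamma*\phi\|_2^2}{\nu}\ge2^{-11}C^{-3}.
$$

The function $|\hat1_\Gamma|^2/\nu$ is a probability density bounded by $\nu$. Jensen's inequality, together with (6) and (10), gives

$$
\int|\hat\phi|^{2\cdot2^\ell}\ge\frac{(2^{11}C^3)^{-2^\ell}}{\nu}\ge\frac1{K^6|A|}.
$$

The left hand side is the collision probability of a sum of $2^\ell$ independent uniform points of $A$. So Lemma 2 applies with $D\le7c_0\ell^{-1}\log K$, and (8) gives $|A|\le(2q)^DL^{1/2}$. Together with (10) and $\ell\le\log q$, this yields

$$
\tfrac12\log L\le5\log K+2D\log q\le19c_0\,\frac{\log K\log q}{\ell}=\tfrac{19}{40}\log L,
$$

which is a contradiction.

*Step 3: Blocks of small energy.* At least $3|S|/8$ points of $S'$ lie in no piece. Within each parity class, divide these points into new blocks of size $\nu=\lceil L/8\rceil$, discarding any remainder. The new blocks cover at least $|S|/4$ points, and each satisfies

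$$
\mathcal E(\Gamma)\le\nu^3/K_1\le L^3/K_1. \tag{11}
$$

Indeed, if this failed, then Lemma 2 for two summands would give a flat of dimension at most $c_0(1+\log K_1)\le\frac12\log K$ containing at least $\nu/\sqrt K\ge L/K$ points of $\Gamma$. This would provide a further piece.

*Step 4: The random points.* There are at least $2^pL^2/32$ ordered pairs of points lying in a common block. Hence there are at least $2^pL^2/64$ triples $(i,u,z)$ such that $u,z\in T_i$ and the points $u$ and $2z-u$ lie in a common block. Fix $T=T_i$ occurring in at least $L^2/64$ of them.

For $u\in T$ let $G_u\subset T$ be the set of corresponding points $z$, and put

$$
\Omega=\{u\in T:\ |G_u|\ge L/(128C)\}.
$$

Points outside $\Omega$ account for at most $L^2/128$ triples, and $|G_u|\le L$ always. So $|\Omega|\ge L/128$.

Let $\phi_u$ be the uniform distribution on $G_u$, and let $\chi$ be the average of the $\phi_u$ over $u\in\Omega$. Take $Z_1$ and $Z_2$ with distribution $\chi$ and $Z_3$ uniform on $\Omega$, all independent. As $\chi$ is supported on $T$,

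$$
\Pr(Z_1\in G_{Z_3})\ge\frac L{128C}\,\|\chi\|_2^2\ge\frac L{128C|T|}\ge2^{-7}C^{-2}.
$$

By the Cauchy–Schwarz inequality, $Z_1$ and $Z_2$ both lie in $G_{Z_3}$ with probability at least $2^{-14}C^{-4}$. In that event the integer point $Z_1+Z_2-Z_3$ is the midpoint of $2Z_1-Z_3\in S$ and $2Z_2-Z_3\in S$, so it belongs to $S$.

Each $G_u$ is a homothetic image of a subset of a block. So (11) gives, for $u\in\Omega$,

$$
\|\hat\phi_u\|_4^4=\frac{\mathcal E(G_u)}{|G_u|^4}\le\frac{2^{28}C^4}{K_1L}.
$$

By Minkowski's inequality the same bound holds for $\|\hat\chi\|_4^4=\operatorname{cp}(Z_1+Z_2)$. The distribution $\chi_3$ of $Z_3$ has $\|\hat\chi_3\|_4^4\le1/|\Omega|\le128/L$, and

$$
\operatorname{cp}(Z_1-Z_3)=\operatorname{cp}(Z_2-Z_3)\le\|\hat\chi\|_4^2\,\|\hat\chi_3\|_4^2.
$$

All three collision probabilities are thus at most $2^{28}C^4K_1^{-1/2}/L$, which is at most $K_1^{-1/4}/L$ by (6). □

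## 4 The Algorithm

At iteration $i$ an assignment $y^i$ is selected. If NLP($y^i$) is feasible, $x^i$ denotes its solution. Otherwise $x^i$ minimizes $\max_lg_l(x,y^i)$ over $X$. A superscript $i$ on a function indicates evaluation at $(x^i,y^i)$. The least objective value of a feasible subproblem up to iteration $i$ is $\mathrm{UBD}^i$, which is $\infty$ if there is none. The constraints of the master program of [10] are

$$
M^i\left\{\begin{array}{ll}\eta<\mathrm{UBD}^i\\[2pt] \eta\ge f^j+(\nabla f^j)^T\begin{pmatrix}x-x^j\\y-y^j\end{pmatrix}&\forall j\le i\text{ with NLP}(y^j)\text{ feasible}\\[6pt] 0\ge g^j+[\nabla g^j]^T\begin{pmatrix}x-x^j\\y-y^j\end{pmatrix}&\forall j\le i\\[6pt] x\in X,\ y\in Y.\end{array}\right.
$$

Put $S^0=Y$, and let $S^{i+1}$ be the set of $y$ for which $M^i$ has a solution $(x,y,\eta)$. The next lemma is essentially Fletcher and Leyffer's termination argument.

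**Lemma 3** *Let **A1** to **A4** hold and let $y^i\in S^i$. Then $S^{i+1}$ is a lattice convex subset of $S^i$, and some halfspace $H^i\ni y^i$ is disjoint from $S^{i+1}$. Moreover $y\in S^{i+1}$ for every feasible point $(x,y)$ of P with $f(x,y)<\mathrm{UBD}^i$.*

**Proof:**
The set $S^{i+1}$ is the intersection of $Y$ with a convex set which shrinks as $i$ increases. The last assertion holds because linearizations underestimate convex functions.

Suppose that $(x,y^i,\eta)$ satisfies $M^i$. If NLP($y^i$) is feasible, there are multipliers $\lambda\ge0$ with $\lambda^Tg^i=0$ and $(\nabla_xf^i+[\nabla_xg^i]\lambda)^T(x-x^i)\ge0$. Combining the constraints from iteration $i$ gives $\eta\ge f^i\ge\mathrm{UBD}^i$, a contradiction.

If NLP($y^i$) is infeasible, the optimality conditions of the minimax problem give $\lambda\ge0$ with $\lambda^Tg^i>0$ and $([\nabla_xg^i]\lambda)^T(x-x^i)\ge0$. This contradicts the linearized constraints.

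Thus $y^i\notin S^{i+1}$. By lattice convexity $y^i\notin\operatorname{conv}(S^{i+1})$, and strict separation provides $H^i$. □

The selection rule keeps a list of small sets of sums like those in Theorem 2. It thins out all of them together by multiplicative weights (see [1] for this technique). Once they are thin, Theorem 2 guarantees deep points for a long sequence of iterations.

Put

$$
\Lambda=\lceil p\log N\rceil,\qquad t_0=c_2(\log N+\log q\,\log2\Lambda),
$$

where $c_2\ge4c_1$ is a sufficiently large constant. By (1), $|Y|\le2^\Lambda$. Since $\log q=O(\log2p)$ and $(\log\log2N)^2=O(\log N)$,

$$
t_0=O(\log N+\log^22p). \tag{12}
$$

The iterations are grouped into *phases*, the first being due at $i=0$. When a phase is due, define $t$ by $|S^i|=2^{p+t}$. If $t<t_0$, the algorithm enters its *final stage*, which lasts until termination. Otherwise let $\ell\ge1$ be the integer with $2^{\ell-1}t_0\le t<2^\ell t_0$. As $t\le p\log N$, it satisfies $\ell\le\log2p\le\log q$. The following parameters stay fixed during the phase:

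$$
C=4^\ell,\qquad\delta=2^{-14}C^{-4},\qquad\Delta=\frac{\epsilon\ell t}{4\log q},
$$

$$
r=5\Lambda^2+16+8\ell,\qquad k=\frac{18r^2\Lambda}\delta,\qquad\beta=3k\Lambda.
$$

The next phase is due as soon as $|S^i|<2^{p+t-\Delta}$. Since $\log(4Ck^6)=O(\ell+\log2\Lambda)$ and $\Delta\ge\frac14\epsilon c_2\ell\log2\Lambda$, the constant $c_2$ can be fixed so that

$$
2^\Delta\ge4Ck^6. \tag{13}
$$

A *test* $\pi$ consists of three lists $(u_1,\dots,u_k)$, $(v_1,\dots,v_k)$ and $(w_1,\dots,w_k)$ of points of $Y$. For $R\subset\mathbb Z^p$ put

$$
n_\pi(R)=|\{(a,b,c)\in\{1,\dots,k\}^3:\ u_a+v_b-w_c\in R\}|.
$$

Let $\mathcal R^i$ consist of all sets $H\cap S^j$ with at most $C2^t$ points, where $H$ is a halfspace and $j\le i$ is an iteration of the current phase. A test is *live* at iteration $i$ if

$$
n_\pi(S^i)\ge\tfrac12\delta k^3\qquad\text{and}\qquad n_\pi(R)\le3r^2k\quad\forall R\in\mathcal R^i.
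$$

Within a phase the family of live tests can only shrink. In the final stage no test is regarded as live.

**Algorithm 1: Weighted Outer Approximation**

Initialization: set $i=0$, $S^0=Y$ and $\mathrm{UBD}=\infty$.

**REPEAT**

1. If a phase is due, start it or enter the final stage, as described above.

2. **IF** some test is live **THEN** let $y^i$ be a centerpoint of $S^i$ for the weights
$$
\omega(y)=\sum_{\pi\text{ live}}n_\pi(S^i)^{\beta-1}\,n_\pi(\{y\})
$$
**ELSE** let $y^i$ be a point of greatest depth in $S^i$.

3. Compute $x^i$. If NLP($y^i$) is feasible and $f^i<\mathrm{UBD}$, record $(x^i,y^i)$ and set $\mathrm{UBD}=f^i$.

4. Form $M^i$ and $S^{i+1}$, and increase $i$ by one.

**UNTIL** ($S^i=\emptyset$).

Ties are broken lexicographically. Step 2 is a finite computation, because the subsets cut from a finite set by halfspaces can be listed by linear programming. It needs no evaluations of $f$ or $g$.

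**Lemma 4** *If no test is live at an iteration $i$ belonging to a phase, then some point of $S^i$ has depth greater than $C2^{-p}|S^i|$.*

**Proof:**
Suppose that there is no such point, and put $L=2^{-p}|S^i|$. Then $\log L\ge t-\Delta\ge t/2\ge2^\ell t_0/4$, so (5) holds and Theorem 2 applies to $S^i$. The three collision probabilities are at most $2^{-2\Delta}/L\le2^{-\Delta-t}$.

Let $R\in\mathcal R^i$. By the Cauchy–Schwarz inequality and (13), each of $Z_1+Z_2$, $Z_1-Z_3$ and $Z_2-Z_3$ lies in any given translate of $R$ with probability at most

$$
\sqrt{C2^{-\Delta}}\le\frac1{2k^3}. \tag{14}
$$

Form a random test by drawing the $u_a$, $v_b$ and $w_c$ independently from the distributions of $Z_1$, $Z_2$ and $Z_3$ respectively. The number $n_\pi(S^i)$ is at most $k^3$ and has mean at least $\delta k^3$. So it is at least $\frac12\delta k^3$ with probability at least $\delta/2$.

Fix $R\in\mathcal R^i$, and call $(a,b,c)$ a *hit* if $u_a+v_b-w_c\in R$. Call a sequence of index triples *fresh* if each triple has at least two entries which do not occur in the same position in an earlier triple. Conditionally on the variables in the earlier triples and on its remaining variable, each triple of a fresh sequence is a hit with probability at most (14). There are at most $k^{3r}$ sequences of length $r$, so a fresh sequence of $r$ hits exists with probability at most $2^{-r}$.

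If there is no such sequence, take a maximal fresh sequence of hits. It has fewer than $r$ terms, and every hit has at least two entries which occur in it in the same positions. Hence $n_\pi(R)\le3r^2k$.

By Sauer's lemma, halfspaces cut at most $(|Y|+1)^{p+1}$ subsets from each $S^j$. There are at most $|Y|$ iterations, and $p\le\Lambda$, so $|\mathcal R^i|\le2^{5\Lambda^2}$. The bound on $n_\pi(R)$ therefore fails for some $R\in\mathcal R^i$ with probability at most $2^{5\Lambda^2-r}=\delta/4$. So the random test is live with positive probability, a contradiction. □

**Theorem 3** *If **A1** to **A4** hold, then Algorithm 1 stops after*

$$
O\big(2^p(\log N+\log^22p)\big)
$$

*iterations. On termination either the last recorded point solves P, or no point has been recorded and P is infeasible.*

**Proof:**
Correctness on termination follows from the last assertion of Lemma 3. It remains to count the iterations. Call an iteration of a phase *productive* if

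$$
|S^{i+1}|\le(1-C2^{-p})|S^i|.
$$

*Productive iterations.* Consider all phases with a given value of $\ell$. At the start of each of their iterations $\log|S^i|-p$ lies in $[0,2^\ell t_0)$. A productive iteration reduces this quantity by at least $4^\ell2^{-p}$. So these phases contain at most $1+2^{p-\ell}t_0$ productive iterations. The sum over $1\le\ell\le\log2p$ is $O(2^pt_0)$.

*Other iterations of a phase.* Define

$$
\Psi^i=\sum_{\pi\text{ live at }i}n_\pi(S^i)^\beta.
$$

This quantity does not increase during the phase, and it equals $\omega(S^i)$ whenever a test is live.

Suppose that iteration $i$ is not productive. By Lemmas 3 and 4 some test is live, so $y^i$ is a centerpoint for $\omega$. The set $R=H^i\cap S^i$ is removed from $S^i$. It therefore has fewer than $C2^{-p}|S^i|\le C2^t$ points and belongs to $\mathcal R^i$. For each live test,

$$
\theta_\pi:=\frac{\beta\,n_\pi(R)}{n_\pi(S^i)}\le\frac{3k\Lambda\cdot3r^2k}{\delta k^3/2}=1,
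$$

and consequently

$$
n_\pi(S^{i+1})^\beta\le n_\pi(S^i)^\beta\exp(-\theta_\pi)\le n_\pi(S^i)^\beta\,(1-\theta_\pi/2).
$$

If the phase continues, summing over the live tests and using $\omega(R)\ge2^{-p}\Psi^i$ gives

$$
\Psi^{i+1}\le\Psi^i-\tfrac12\beta\,\omega(R)\le\Psi^i\exp(-\beta2^{-p-1}).
$$

At the start of the phase $\Psi^i\le|Y|^{3k}k^{3\beta}\le(2k^3)^\beta$. As long as a test is live, $\Psi^i\ge(\delta k^3/2)^\beta$. So a phase has at most

$$
1+2^{p+1}\ln(4/\delta)=O(2^p\ell)
$$

iterations that are not productive.

The values of $t$ belonging to a given $\ell$ fill an interval of length $2^{\ell-1}t_0$. Each completed phase reduces $t$ by more than $\Delta\ge\epsilon\ell2^{\ell-1}t_0/(4\log q)$. There are thus at most $1+4\log q/(\epsilon\ell)$ phases with this $\ell$, and they contain $O(2^p\log q)$ iterations that are not productive. The sum over $\ell$ is $O(2^p\log^22p)$.

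*The final stage.* This stage starts with $|S^i|<2^{p+t_0}$. By Lemma 1(b), each iteration removes at least a fraction $2^{-p}$ of $S^i$, and it removes at least one point. So there are at most $2^p(t_0+1)+1$ such iterations.

Adding the three counts and using (12) proves the theorem. □

The term $2^p\log N$ cannot be improved by any deterministic selection rule. The following worst case example is a smooth version of the known lower bound for separation oracles [4].

**Theorem 4** *Let $Y=\{0,1\}^{p-1}\times\{1,\dots,N\}$. For every deterministic rule that selects $y^i\in S^i$ from the results of the earlier iterations, there is a problem satisfying **A1** to **A4** on which outer approximation takes $2^{p-1}(\lfloor\log N\rfloor+1)$ iterations.*

**Proof:**
Let $X$ be a single point, let $f=0$, and let there be one constraint. Its linearizations are constructed as the rule proceeds. The set $Y$ consists of $2^{p-1}$ lines parallel to the last axis, and $S^i$ will meet each of them in an interval.

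When $y^i$ is selected, return the linearization

$$
l_i(y)=(2N)^{-i}\Big(\tfrac12\pm(y_p-y_p^i)-N\sum_{a<p}(1-2y_a^i)(y_a-y_a^i)\Big).
$$

The cut $l_i\le0$ removes $y^i$ and the points on one side of it on its own line, and no others. Choose the sign which keeps the longer side. An interval of $s$ points is then reduced to $\lfloor s/2\rfloor$ points, so each line takes $\lfloor\log N\rfloor+1$ iterations.

For $j<i$ it holds that $l_j(y^i)\le0<l_i(y^i)$ and $l_i(y^j)<N(2N)^{-i}\le l_j(y^j)$. Hence $\max_jl_j$ coincides with $l_i$ near $y^i$.

Let $g$ be the convolution of $\max_jl_j$ with a smooth even probability density of sufficiently small support. Then $g$ is smooth and convex, and its linearization at each $y^i$ is $l_i$. By Jensen's inequality $g\ge\max_jl_j>0$ on $Y$. All the subproblems are therefore infeasible, and **A3** holds trivially. □

Theorems 3 and 4 show that the best worst case number of iterations under **A1** to **A4** is $\Theta(2^p\log N)$ whenever $\log N\ge\log^22p$. Whether the term $\log^22p$ can be removed for all smaller $N$ is left open.

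It can be removed when $Y\subset\{-1,0,1\}^p$, by a parity argument like that used for closest lattice vectors in [15]. Select a point of $S^i$ with the fewest nonzero components. Another point of $S^i$ with the same support would give an integer midpoint of smaller support. So no support is selected twice, and at most $2^p$ iterations occur. This agrees exactly with Theorem 4 for $N=2$ and $N=3$.

## 5 Nonsmooth problems

The count in Theorem 3 uses only two facts about the subproblems: the sets $S^i$ are decreasing and lattice convex, and $y^i\notin S^{i+1}$. It therefore applies to any method whose master constraints are convex, accumulate, and exclude each assignment once it has been tried. Under **A4** this includes the other feasibility problems of [10, Section 2] and the nonsmooth algorithm of [10, Section 5], with the assumptions made there.

It also gives a bound on information complexity. Let $F:\mathbb R^p\to\mathbb R$ be convex and let $\mathcal C\subset\mathbb R^p$ be closed and convex. At a point $y\notin\mathcal C$, a *first order oracle* returns a vector $a$ with $a^T(z-y)<0$ for all $z\in\mathcal C$. At a point $y\in\mathcal C$ it returns $F(y)$ and a subgradient $a$ of $F$ at $y$.

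**Theorem 5** *If **A4** holds, then a deterministic algorithm finds an exact minimizer of $F$ over $\mathcal C\cap Y$, or shows that this set is empty, with $O(2^p(\log N+\log^22p))$ calls to a first order oracle. All the calls are made at points of $Y$.*

**Proof:**
Select $y^i$ as in Algorithm 1, let $a$ be the vector returned at $y^i$, and put

$$
S^{i+1}=\{y\in S^i:\ a^T(y-y^i)<0\}.
$$

This set is lattice convex and excludes $y^i$, so the count in Theorem 3 applies. Every point removed either lies outside $\mathcal C$ or is no better than a feasible point already evaluated. On termination the best feasible point evaluated is therefore optimal, and if there is none then $\mathcal C\cap Y$ is empty. □
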